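# SHARP DAMPING OF A SHARED SELF-ADAPTIVE STEP SIZE FOR MINIMUM NORM SOLUTIONS OF A CLASS OF AFFINE SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a self-adaptive step size measured at one point can serve all three stages of an inertial Noor iteration. We consider split equilibrium problems in real Hilbert spaces whose only constraint is an affine monotone problem in the image space. When the step sizes and the relaxation parameters converge, we determine the critical factor by which the step size must be damped. Below it, the iterates converge strongly to the minimum norm solution, whatever the operator norm. Above it, they can diverge in dimension at most six. For limiting parameters $\alpha,\beta,\gamma$, the undamped step size is safe if $\gamma+\beta\gamma+\alpha\beta\gamma<2$ and can fail if $\gamma+\beta\gamma+\alpha\beta\gamma>2$. For a step repeated $m$ times without relaxation, the critical factor is $2/m$. No positive factor works for all problems once linear inequalities or a linear fixed point constraint are allowed.

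2020 *Mathematics Subject Classification.* 47H05, 47J25, 65J10.

*Key words and phrases.* Split equilibrium problem, self-adaptive step size, Noor iteration, minimum norm solution.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For $i=1,2$, a generalized mixed equilibrium problem on a closed convex set $K_i\subset H_i$ asks for $z\in K_i$ with
$$f_i(z,y)+g_i(z,y)-g_i(z,z)+\langle B_iz,y-z\rangle+\psi_i(y)-\psi_i(z)\ge0\quad\forall y\in K_i. \tag{1.1}$$
Fix $r>0$. The resolvent $T_ix$ is the solution of (1.1) after $r^{-1}\langle y-z,z-x\rangle$ has been added to the left side. Under the usual monotonicity and continuity conditions, $T_i$ is firmly nonexpansive and its fixed point set $F(T_i)$ is the solution set of (1.1). A mapping $S$ with $F(S)\neq\emptyset$ is $\tau$-demimetric, $\tau<1$, if $2\langle x-z,x-Sx\rangle\ge(1-\tau)\|x-Sx\|^2$ whenever $z\in F(S)$. One seeks the point $x^\dagger$ of least norm in
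$$\Omega=\{x\in F(S)\cap F(T_1):Ax\in F(T_2)\}.$$

To avoid estimating $\|A\|$, it is common to use the Polyak-type ratio
$$\Lambda(x)=\frac{\|(I-T_2)Ax\|^2}{\|A^*(I-T_2)Ax\|^2},$$
which we set equal to $+\infty$ when the denominator vanishes. For split feasibility, López et al. [5] showed that a step from $x$ may be given the size $\rho\Lambda(x)$ with $0<\rho<2$.

Harbau and Ugwunnadi [4] combined this ratio with an inertial form of the three-step iteration of Noor [7]:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n+\alpha_n\mathcal J_nw_n,\\ z_n=(1-\beta_n)w_n+\beta_n\mathcal J_ny_n,\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_n\mathcal J_nz_n.\end{cases}\tag{1.2}$$
Here $\mathcal J_n=((1-\lambda_n)I+\lambda_nS)\,T_1\,(I-\eta_nA^*(I-T_2)A)$ and, for a fixed $\eta>0$,
$$\eta_n=\min\{\Lambda(z_n),\eta\}. \tag{1.3}$$

This rule has two unusual features. It is implicit, because $z_n$ depends on $\eta_n$. It also measures the step size at $z_n$ alone, although the step is taken at $w_n$ and $y_n$ too. The first feature is removed by the explicit rule
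$$\eta_{n+1}=\min\{\eta_n,\rho\Lambda(z_n)\}, \tag{1.4}$$
where $\rho>0$ is a damping factor. Nonincreasing rules of this kind are familiar from variational inequalities [11]. The second feature leads to our question: *how much damping allows one measurement to serve all the stages?*

Reuse of step sizes is well studied for symmetric positive definite systems. Friedlander et al. [3] proved convergence of gradient methods with retards, and Raydan and Svaiter [8] analyzed a Cauchy step used twice. For the Barzilai–Borwein method in Hilbert spaces see [1, 12], and for two nonsymmetric equations see [2]. Polynomial iterations with nonnormal monotone operators are studied in Runge–Kutta theory [9, 10], where the step is restricted through the norm or the numerical range of the operator. We know of no earlier result that gives the admissible damping when only one ratio per cycle is observed.

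Suppose that $S=T_1=I$, that $T_2$ is affine, and that $(\alpha_n,\beta_n,\gamma_n)\to(\alpha,\beta,\gamma)\in(0,1)^3$. No symmetry, strong monotonicity or closed range is assumed. We prove the following.

1. The critical factor for (1.4) is $1/\sigma$, where $\sigma$ is defined by the roots of a cubic polynomial. Strong convergence holds if $\rho\sigma<1$ and can fail if $\rho\sigma>1$.
2. Put $\kappa=\gamma+\beta\gamma+\alpha\beta\gamma$. Then $\sigma<1$ if $\kappa<2$, and $\sigma=\kappa/2$ if $\kappa\ge2$. Thus $\kappa=2$ is the threshold for (1.4) with $\rho=1$, and for those runs of (1.3) whose step sizes converge.
3. If a step is repeated $m$ times without relaxation, the critical factor is $2/m$. For $m=1$ this is the bound in [5].

Two further results show what happens in a smaller class and outside this one. If the linear part of $T_2$ is also self-adjoint, every run of (1.3) converges, with no restriction on $\kappa$. If instead $T_2$ may be a polyhedral projection, or $S$ a linear contraction, no damping is sufficient. In particular, [4, Theorem 3.11] needs further hypotheses.

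The seminorm used below comes from the energy method for Runge–Kutta schemes [9]. The passage from an inequality on a circle to an inequality along the orbit is a standard device of control theory [6]. We combine these with an operator inequality for Blaschke products, in the spirit of Julia's lemma, which produces the exact constant.

## 2. Preliminaries

Let $M$ be a bounded linear operator on a real Hilbert space, with $\|Mx\|^2\le L\langle Mx,x\rangle$ for some $L>0$. On the complexification put
$$[x,y]=\tfrac12(\langle Mx,y\rangle+\langle x,My\rangle),\qquad [x]=[x,x]^{1/2}.$$
Then $[\cdot]$ is a seminorm, and
$$\|Mx\|\le\sqrt L\,[x],\qquad [x]\le\sqrt L\,\|x\|, \tag{2.1}$$
$$\operatorname{Re}\langle My,x\rangle=2\operatorname{Re}[y,x]-\operatorname{Re}\langle y,Mx\rangle. \tag{2.2}$$
Since $\|M-\frac L2I\|\le\frac L2$, the spectrum of $M$ lies in the disc $\mathbb D_L=\{|t-\frac L2|\le\frac L2\}$. This disc meets the closed left half-plane only at $0$.

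Call a Hermitian quadratic form $\Psi$ *dominated* if $|\Psi(x)|\le C[x]^2$ for all $x$. By polarization, such a form satisfies
$$|\Psi(x)-\Psi(y)|\le C[x-y][x+y]. \tag{2.3}$$
Constants denoted by $C$ may change from line to line and may depend on $M$. All polynomials below have bounded degree, and $|f|$ is the largest modulus of a coefficient of $f$.

**Lemma 2.1.**

(i) *If $f$ is rational with no pole in $\mathbb D_L$, then $[f(M)x]\le C[x]$. For polynomials, $[f(M)x]\le C|f|[x]$.*

(ii) *For real polynomials $f,g$ in a bounded set, with $f(0)=g(0)=1$,*
$$\|f(M)x-x\|\le C[x],\qquad \big|\|f(M)x\|^2-\|g(M)x\|^2\big|\le C|f-g|[x]^2.$$

(iii) *Let $q(t)=1-\kappa t+\kappa_2t^2+\cdots$ be a real polynomial with $\kappa>0$, and put $h_0=\kappa/2-\kappa_2/\kappa$. Then*
$$\|x\|^2-\|q(M)x\|^2=2\kappa\big([x]^2-h_0\|Mx\|^2\big)+O([x][Mx]).$$

*Proof.* For (i), write $f(t)=f(0)+tf_1(t)$ and use (2.1).

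By (2.1) and (2.2), $|\operatorname{Re}\langle M^jx,x\rangle|\le C[x]^2$ for each $j\ge1$. Expanding $\|x+(f-1)(M)x\|^2$ now gives (ii).

More precisely, (2.2) gives
$$\operatorname{Re}\langle M^2x,x\rangle=-\|Mx\|^2+O([x][Mx]),\qquad \operatorname{Re}\langle M^jx,x\rangle=O([x][Mx])\quad(j\ge3).$$
For $d=x-q(M)x$ we also have $\|d\|^2=\kappa^2\|Mx\|^2+O([x][Mx])$. Substitution in $2\operatorname{Re}\langle d,x\rangle-\|d\|^2$ proves (iii). □

**Lemma 2.2.** *Let $\nu_1,\dots,\nu_k\in\mathbb C$ have real parts $h_j>0$, and let*
$$U=\prod_{j=1}^k(I-\nu_jM)(I+\bar\nu_jM)^{-1},$$
*with $U=I$ if $k=0$. Then the form $\|x\|^2-\|Ux\|^2$ is nonnegative and dominated, and*
$$[x-Ux]^2\le\Big(\sum_jh_j\Big)\big(\|Mx\|^2-\|MUx\|^2\big). \tag{2.4}$$

*Proof.* For every $y$,
$$\|y+\bar\nu_jMy\|^2-\|y-\nu_jMy\|^2=4h_j[y]^2,$$
and the two vectors on the left differ by $2h_jMy$. Let $V_j$ be $(I+\bar\nu_jM)^{-1}$ times the first $j-1$ factors of $U$. Telescoping gives
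$$\|x\|^2-\|Ux\|^2=4\sum_jh_j[V_jx]^2,\qquad x-Ux=2\sum_jh_jV_jMx.$$
The first identity and Lemma 2.1(i) prove the first assertion. The second identity and the Cauchy–Schwarz inequality give
$$[x-Ux]^2\le\Big(\sum_jh_j\Big)\cdot4\sum_jh_j[V_jMx]^2.$$
Applying the first identity to $Mx$ yields (2.4). □

**Definition 2.3.** A pair $(p,q)$ of real polynomials is *admissible* if $p(0)=q(0)=1$, $\kappa:=-q'(0)>0$, and $|q|<1$ at every zero of $p$. Counting roots with multiplicity, put
$$h(\zeta)=\sum_{q(t)=\zeta,\ \operatorname{Re}t>0}\operatorname{Re}\frac1t,\qquad \sigma=\sigma(q)=\sup_{|\zeta|>1}h(\zeta).$$

**Lemma 2.4.** *We have $\kappa/2\le\sigma<\infty$, and $h(\zeta)\le\sigma$ for $|\zeta|\ge1$. Moreover, with $h_0$ as in Lemma 2.1(iii),*
$$h(1)+\max\{h_0,0\}\le\sigma. \tag{2.5}$$

*Proof.* For $\zeta\ne1$, Vieta's formula gives
$$\sum_{q(t)=\zeta}\frac1t=\frac{\kappa}{1-\zeta}. \tag{2.6}$$
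Letting $\zeta\uparrow-1$ shows that $\sigma\ge\kappa/2$.

The function $h$ is continuous on $\mathbb C\setminus\{1\}$ and tends to $0$ at infinity. As $\zeta\to1$, one root $t(\zeta)$ tends to $0$ and the others tend to the nonzero roots of $q=1$. The small root satisfies
$$\frac1{t(\zeta)}=\frac\kappa{1-\zeta}-\frac{\kappa_2}\kappa+o(1).$$
For $|\zeta|\ge1$, $\zeta\ne1$, we have $\operatorname{Re}(1-\zeta)^{-1}\le\frac12$, with equality on the unit circle. Hence $\sigma<\infty$, and $h(\zeta)\le\sigma$ for these $\zeta$ by continuity. Letting $\zeta\to1$ along the circle gives (2.5). □

## 3. Main results

**Assumption 3.1.**

- (D1) $K_1=H_1$, the data $f_1,g_1,B_1,\psi_1$ vanish, and $S=I$.
- (D2) The firmly nonexpansive mapping $T_2$ is affine, and $\Omega\ne\emptyset$.
- (D3) $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum\delta_n=\infty$, and $0<\mu_n=o(\delta_n)$.
- (D4) $(\alpha_n,\beta_n,\gamma_n)\to(\alpha,\beta,\gamma)\in(0,1)^3$.

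For example, $T_2$ is affine when $K_2$ is a closed affine subspace, $B_2$ is continuous, affine and monotone, and $f_2,g_2,\psi_2$ vanish.

**Algorithm 3.2.** Take $x_0,x_1\in H_1$ and $\eta_1,\rho>0$. For $n\ge1$, pick $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\mu_n$. Compute $x_{n+1}$ by (1.2) and $\eta_{n+1}$ by (1.4).

**Remark 3.3.** Since $\Lambda\ge\|A\|^{-2}$, the step sizes satisfy
$$\eta_n\to\eta_\infty\in(0,\infty),\qquad \limsup_{n\to\infty}\eta_n/\Lambda(z_n)\le\rho. \tag{3.1}$$
A run of (1.3) with convergent step sizes satisfies (3.1) with $\rho=1$.

**Remark 3.4.** Let $Q$ be the linear part of $I-T_2$, and let $M_0=A^*QA$. Then $(I-T_2)Ax=QA(x-x^\dagger)$, and firm nonexpansiveness gives
$$\|M_0x\|\le\|A\|\|QAx\|,\qquad \|QAx\|^2\le\langle M_0x,x\rangle. \tag{3.2}$$
So Section 2 applies to positive multiples of $M_0$. Also $\Omega=x^\dagger+\ker M_0$, and hence $x^\dagger\perp\ker M_0$. Put
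$$p(t)=1-\beta+\beta(1-t)(1-\alpha t),\qquad q(t)=1-\gamma+\gamma(1-t)p(t). \tag{3.3}$$
This pair is admissible, with $\kappa=\gamma+\beta\gamma+\alpha\beta\gamma$. If $p_n,q_n$ are formed in the same way from $\alpha_n,\beta_n,\gamma_n$, then
$$\begin{aligned}z_n-x^\dagger&=p_n(\eta_nM_0)(w_n-x^\dagger),\\ x_{n+1}-x^\dagger&=q_n(\eta_nM_0)(w_n-x^\dagger)-\delta_nw_n.\end{aligned}\tag{3.4}$$

**Lemma 3.5.** *For the cubic $q$ in (3.3), $\sigma<1$ if $\kappa<2$, and $\sigma=\kappa/2$ if $\kappa\ge2$.*

*Proof.* As a polynomial in $1-t$, $q$ has the positive coefficients $1-\gamma$, $\gamma(1-\beta)$, $\beta\gamma(1-\alpha)$, $\alpha\beta\gamma$, whose sum is $1$. Therefore $|q(t)|\ge1$ and $t\ne0$ imply $|1-t|>1$, that is, $\operatorname{Re}(1/t)<\frac12$.

Choose $r_0>0$ so that $q$ is injective on $\{|t|<r_0\}$. On the closed set $\{|t|\ge r_0,\ |q(t)|\ge1\}$, the function $\operatorname{Re}(1/t)$ is less than $\frac12$ and tends to $0$ at infinity. It is therefore bounded above by some $\vartheta\in(0,\frac12)$.

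Let $|\zeta|>1$. If all three roots of $q=\zeta$ have positive real part, then $h(\zeta)\le\kappa/2$ by (2.6). Otherwise at most two roots contribute, and at most one of them has $|t|<r_0$, so $h(\zeta)\le\frac12+\vartheta$. Thus
$$\kappa/2\le\sigma\le\max\{\kappa/2,\tfrac12+\vartheta\}.$$
Since $\frac12+\vartheta<1$, both assertions follow. □

In the next three lemmas, $M$ is as in Section 2, $(p,q)$ is any admissible pair, and $\rho\sigma<1$. Write $G=q(M)$, $P=p(M)$ and
$$\Phi(x)=\|Mx\|^2-\rho[x]^2,\qquad D(x)=\|x\|^2-\|Gx\|^2.$$
Both forms are dominated.

**Lemma 3.6.** *For each $R\ge1$ there are constants $\varepsilon,C>0$ and $c$ such that*
$$\varepsilon[x]^2\le\Phi(Px)+cD(x)+C[(\zeta-G)x]^2 \tag{3.5}$$
*for all $x$ and all $\zeta$ in a neighbourhood of the circle $|\zeta|=R$. Here $c>0$ if $R=1$, and $c=0$ if $R>1$.*

*Proof.* Choose $\sigma'\in(\sigma,1/\rho)$ and put $h'=\sigma'-h(1)$. By (2.5), $h'>\max\{h_0,0\}$. Let $c=1/(2\kappa h')$ if $R=1$, and $c=0$ otherwise.

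Fix $\zeta$ with $|\zeta|=R$, and let constants depend on $\zeta$ for the moment. Put $E=[x][(\zeta-G)x]$, and note that $[(\zeta-G)x]^2=O(E)$. Form $U$ as in Lemma 2.2 from the reciprocals of the roots of $q=\zeta$ that have positive real part.

If $|\zeta|=1$, every dominated form satisfies $\Psi(x)-\Psi(Gx)=\Psi(\zeta x)-\Psi(Gx)=O(E)$ by (2.3). Applying this to $\|x\|^2-\|Ux\|^2$ and to $\|x\|^2-\|Px\|^2$ gives
$$D(Ux)=D(x)+O(E),\qquad D(Px)=D(x)+O(E)\qquad(|\zeta|=1). \tag{3.6}$$
We claim that
$$[x]^2\le\sigma'\big(\|Mx\|^2+cD(x)\big)+O(E). \tag{3.7}$$

Suppose first that $\zeta\ne1$. Regard $U$ as a rational function. All poles of $U(t)/(\zeta-q(t))$ are nonzero and lie in the closed left half-plane. Lemma 2.1(i) gives $[Ux]\le C[(\zeta-G)x]$, so by (2.4),
$$[x]^2=[x-Ux]^2+O(E)\le\sigma\|Mx\|^2+O(E).$$
If $|\zeta|=1$, we also have $D(x)=D(Ux)+O(E)=O(E)$. This proves (3.7) for $\zeta\neq1$.

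Now let $\zeta=1$ and $v=Ux$. The function $tU(t)/(1-q(t))$ has no pole in $\mathbb D_L$, so $[Mv]\le C[(I-G)x]$. By Lemma 2.1(iii) and (3.6),
$$D(x)=2\kappa\big([v]^2-h_0\|Mv\|^2\big)+O(E).$$
Using $[x]\le[v]+[x-v]$, (2.4) and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}[x]^2&\le(h'+h(1))\Big(\frac{[v]^2}{h'}+\|Mx\|^2-\|Mv\|^2\Big)\\&\le\sigma'\Big(\|Mx\|^2+\frac{[v]^2-h_0\|Mv\|^2}{h'}\Big).\end{aligned}$$
This proves (3.7) for $\zeta=1$.

Apply (3.7) to $Px$, using (3.6) when $c\ne0$. We obtain
$$(1/\sigma'-\rho)[Px]^2\le\Phi(Px)+cD(x)+O(E).$$
By admissibility, $p$ and $\zeta-q$ are coprime. Bézout's identity gives $[x]\le C[Px]+C[(\zeta-G)x]$. Young's inequality for $E$ now yields (3.5) at the fixed $\zeta$.

Finally, $[(\zeta-G)x]^2\le2[(\zeta'-G)x]^2+2|\zeta-\zeta'|^2[x]^2$. Hence (3.5) holds for all $\zeta'$ near $\zeta$, with constants $\varepsilon/2$ and $2C$. Since $c$ does not depend on $\zeta$, compactness of the circle completes the proof. □

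We next consider sequences in the real space that satisfy
$$e_{n+1}=\hat q_n(M)e_n-\delta_n(e_n+u+d_n),\qquad u\perp\ker M,\quad d_n\to0. \tag{3.8}$$
Here $\delta_n$ is as in (D3), and the $\hat q_n$ form a bounded sequence of real polynomials with $\hat q_n(0)=1$. Put $a_n=\|e_n\|^2$ and $b_n=[e_n]^2$. We do not assume that $\{e_n\}$ is bounded.

**Lemma 3.7.** *For each $\omega>0$ and all large $n$,*
$$a_{n+1}\le\|\hat q_n(M)e_n\|^2-\delta_n(a_n-\omega)+\omega b_n.$$

*Proof.* By Lemma 2.1(ii),
$$2\delta_n|\langle\hat q_n(M)e_n-e_n,\,e_n+u+d_n\rangle|\le\delta_n^{1/2}b_n+C\delta_n^{3/2}(1+a_n).$$
Squaring (3.8) therefore gives
$$a_{n+1}\le\|\hat q_n(M)e_n\|^2-2\delta_na_n-2\delta_n\langle e_n,u\rangle+o(1)b_n+o(\delta_n)(1+a_n).$$
Since $u$ lies in the closure of the range of $M^*$, we can write $u=M^*y+u'$ with $\|u'\|^2\le\omega/8$. Then
$$2|\langle e_n,u\rangle|\le2\sqrt{Lb_n}\,\|y\|+2\sqrt{a_n}\,\|u'\|\le C_\omega b_n+\tfrac12a_n+\tfrac12\omega.$$
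The lemma follows because $\delta_n\to0$. □

**Lemma 3.8.** *Suppose in addition that $\hat q_n\to q$ and $\Phi(Pe_n)\le o(1)(b_n+\delta_n)$. Then $e_n\to0$.*

*Proof.* Put $\Delta_n=e_{n+1}-Ge_n$. By Lemma 2.1(i), $[\Delta_n]^2\le o(1)(b_n+\delta_n)$. For $k\le N$, the function $X(\zeta)=\sum_{n=k}^N\zeta^{-n}e_n$ satisfies
$$(\zeta-G)X(\zeta)=\zeta^{1-k}e_k+\sum_{n=k}^{N-1}\zeta^{-n}\Delta_n-\zeta^{-N}Ge_N.$$
Insert $X(\zeta)$ in (3.5) and average over $|\zeta|=R'$, with $R'$ close to $R$. Distinct powers of $\zeta$ are orthogonal, so
$$\sum_{n=k}^NR'^{-2n}\big(\varepsilon b_n-cD(e_n)-\epsilon_n(b_n+\delta_n)\big)\le C\big(R'^{-2k}b_k+R'^{-2N}b_N\big). \tag{3.9}$$
Here $\epsilon_n\to0$, and neither $\epsilon_n$ nor the constants depend on $k$, $N$ or $R'$.

*Step 1: $b_n$ does not grow exponentially.* Since $b_{n+1}\le C(b_n+1)$, the number $R=\limsup b_n^{1/(2n)}$ is finite. Suppose that $R>1$, so that $c=0$ in (3.9). Take $R'>R$ close to $R$ and let $N\to\infty$. For large $k$ we get
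$$\Theta_k:=\sum_{n\ge k}R'^{-2n}(b_n+1)\le C_0R'^{-2k}(b_k+1)=C_0(\Theta_k-\Theta_{k+1}),$$
with $C_0>1$ independent of $R'$. Thus $\Theta_k=O((1-1/C_0)^k)$, and so $R^2\le(1-1/C_0)R'^2$. Letting $R'\downarrow R$ gives a contradiction. Hence $\sum s^nb_n<\infty$ for every $s\in(0,1)$.

*Step 2: an energy inequality.* By Lemmas 3.7 and 2.1(ii), for large $n$,
$$D(e_n)\le a_n-a_{n+1}-\delta_n(a_n-\omega)+(\omega+o(1))b_n.$$
Use this in (3.9) with $R'=R=1$. There are $\varepsilon_1,C_1>0$, independent of $\omega$, such that for all small $\omega>0$ and all $N\ge k\ge k_0(\omega)$,
$$a_{N+1}+\sum_{n=k}^N\big(2\varepsilon_1b_n+\delta_n(a_n-2\omega)\big)\le a_k+C_1(b_k+b_N). \tag{3.10}$$

To remove $b_N$, choose $s\in(0,1)$ with $C_1(1-s)\le\varepsilon_1$. Write (3.10) with $N+j$ in place of $N$, multiply by $(1-s)s^j$, and sum over $j\ge0$. The right side is finite by Step 1. On the left, the summand with index $N+j$ receives the weight $s^j$, so it absorbs $C_1(1-s)s^jb_{N+j}$. Enlarge $k_0$ so that $\sum_{j\ge1}s^j\delta_{N+j}\le\frac12$. Dropping nonnegative terms, we obtain
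$$(1-s)a_{N+1}+\sum_{n=k}^N\big(\varepsilon_1b_n+\delta_n(a_n-2\omega)\big)\le a_k+C_1b_k+\omega. \tag{3.11}$$

*Step 3: convergence.* Call $n$ *good* if $\varepsilon_1b_n+\delta_na_n\le3\omega\delta_n$. At every other index, the summand in (3.11) exceeds $\omega\delta_n$. Since $\sum\delta_n=\infty$, there are infinitely many good indices.

For large $N$, let $k$ be the last good index not exceeding $N$. Then $k\to\infty$ with $N$, and we have $a_k\le3\omega$ and $b_k\le3\omega\delta_k/\varepsilon_1$. By (3.11),
$$(1-s)a_{N+1}\le4\omega+(2+3C_1/\varepsilon_1)\,\omega\delta_k.$$
Hence $\limsup a_n\le4\omega/(1-s)$. Since $s$ does not depend on $\omega$, we conclude that $a_n\to0$. □

**Theorem 3.9.** *Let Assumption 3.1 hold, let $q$ be given by (3.3), and suppose that $\rho\,\sigma(q)<1$. Then the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to $x^\dagger$. The same holds if (1.4) is replaced by any choice of step sizes satisfying (3.1).*

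*Proof.* After increasing $\rho$ slightly, we may assume that $\eta_\infty\le\rho\Lambda(z_n)$ for large $n$. Put $M=\eta_\infty M_0$, $e_n=x_n-x^\dagger$ and $v_n=z_n-x^\dagger$. By (3.2),
$$\|Mv_n\|^2\le\rho\,\eta_\infty\|QAv_n\|^2\le\rho[v_n]^2,$$
so $\Phi(v_n)\le0$ for large $n$.

Since $\|w_n-x_n\|=o(\delta_n)$, formula (3.4) gives (3.8) with $u=x^\dagger$ and $\hat q_n(t)=q_n(\eta_nt/\eta_\infty)$, and $\hat q_n\to q$. It also gives $[v_n-Pe_n]\le o(1)([e_n]+\delta_n)$. By (2.3), $\Phi(Pe_n)\le o(1)(b_n+\delta_n)$. Lemma 3.8 now shows that $e_n\to0$. □

**Theorem 3.10.** *Let $(\alpha_n,\beta_n,\gamma_n)\equiv(\alpha,\beta,\gamma)\in(0,1)^3$ and $\eta_1=1$, let (D3) hold, and suppose that $\rho\,\sigma(q)>1$. Then there is a problem satisfying (D1) and (D2), with $\dim H_1=\dim H_2\le6$ and $\Omega=\{0\}$, on which Algorithm 3.2 gives $\|x_n\|\to\infty$ from suitable starting points. This holds for every allowed choice of $\theta_n$, and $\eta_n=1<\rho\Lambda(z_n)$ for all $n$.*

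*Proof.* By continuity of $h$, choose $\zeta$ with $|\zeta|>1$ and $\rho h(\zeta)>1$ that is not a critical value of $q$. Let $\nu_1,\dots,\nu_k$ be the reciprocals of the roots of $q=\zeta$ with positive real part. They are distinct, and $k\le3$. Put $h_j=\operatorname{Re}\nu_j$ and $v=(\sqrt{h_j})_j\in\mathbb C^k$. Fix $s\in(0,1)$ with $\rho sh(\zeta)>1$.

We use a variant of Livšic's triangular model. Let $Z$ be the upper triangular matrix with
$$Z_{jj}=\nu_j,\qquad Z_{ij}=2s\sqrt{h_ih_j}\quad(i<j).$$
Its Hermitian part $Z_+=svv^{\mathsf T}+(1-s)\operatorname{diag}(h_j)$ is positive definite, and
$$\operatorname{Re}\langle Zv,v\rangle\ge sh(\zeta)\|v\|^2>\|v\|^2/\rho. \tag{3.12}$$
The matrix $M=Z^{-1}$ is diagonalizable, so $q(M)=\zeta I$. By admissibility, $p(M)$ is invertible.

Next we realize $M$ as $M_0$. Regard $H_1=H_2=\mathbb C^k$ as a real space, and put
$$A=Z_+^{-1/2},\qquad W=A(Z-Z_+)A,\qquad K_2=\operatorname{ran}W,\qquad B_2=r^{-1}(W|_{K_2})^{-1}.$$
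Let $f_2,g_2,\psi_2$ vanish. Both $W$ and $B_2$ are skew, so $B_2$ is monotone.

If $x=(I+W)y$, then $rB_2Wy+Wy-x=P_{K_2}y-y$ is orthogonal to $K_2$, where $P_{K_2}$ is the orthogonal projection. Hence $T_2x=Wy$ and $Q=(I+W)^{-1}$, and $\|Qx\|^2=\operatorname{Re}\langle Qx,x\rangle$. Since $AZA=I+W$, it follows that
$$M_0=M,\qquad\Omega=\{0\},\qquad\Lambda(x)=\operatorname{Re}\langle Mx,x\rangle/\|Mx\|^2.$$
By (3.12), $\rho\Lambda>1$ on the complex line $\mathbb CZv$.

Take $x_0=x_1$ in the complex line spanned by $p(M)^{-1}Zv$. By induction, $x_n$ and $w_n$ stay in this line, $z_n\in\mathbb CZv$, $\eta_n=1$, and $x_{n+1}=(\zeta-\delta_n)w_n$. Thus
$$\|x_{n+1}\|\ge|\zeta-\delta_n|\,(\|x_n\|-\mu_n).$$
The factors $|\zeta-\delta_n|$ are positive and tend to $|\zeta|>1$. Therefore $\|x_n\|\to\infty$ if $\|x_1\|$ is large enough. □

Lemma 3.5 and Remark 3.3 now give the answer for the undamped step size.

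**Corollary 3.11.** *Under Assumption 3.1, consider Algorithm 3.2 with $\rho=1$, or its runs with (1.3) in place of (1.4) and with convergent step sizes.*

(i) *If $\gamma+\beta\gamma+\alpha\beta\gamma<2$, then $x_n\to x^\dagger$ strongly.*

(ii) *If $\gamma+\beta\gamma+\alpha\beta\gamma>2$, both rules admit unbounded runs. The critical damping factor in (1.4) is then*
$$\frac{2}{\gamma+\beta\gamma+\alpha\beta\gamma}.$$

In particular, $\rho=2/3$ is the largest factor that works for all $(\alpha,\beta,\gamma)\in(0,1)^3$.

The proofs of Theorems 3.9 and 3.10 use the form of (1.2) only through (3.4) and admissibility. So they also cover any number of repeated steps.

**Corollary 3.12.** *Assume (D1)–(D3), and fix integers $0\le j<m$. In Algorithm 3.2, replace the last three lines of (1.2) by*
$$z_n=\mathcal J_n^{\,j}w_n,\qquad x_{n+1}=\mathcal J_n^{\,m}w_n-\delta_nw_n.$$
*If $\rho<2/m$, then $x_n\to x^\dagger$ strongly. If $\rho>2/m$, there is an unbounded run in dimension at most $2m$.*

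*Proof.* Take $p=(1-t)^j$ and $q=(1-t)^m$. For $|\zeta|>1$, each root of $q=\zeta$ has $\operatorname{Re}(1/t)<\frac12$. Hence $\sigma\le m/2$, and Lemma 2.4 gives equality. □

The next result shows that the threshold for (1.3) in Corollary 3.11 comes from the lack of symmetry.

**Proposition 3.13.** *Assume (D1)–(D3), and let $Q$ be self-adjoint. Let $\alpha_n,\beta_n\in[0,1]$ and $\gamma_n\in[a,1]$ with $a>0$. Then every run of Algorithm 3.2 with (1.3) in place of (1.4) converges strongly to $x^\dagger$. Neither the parameters nor the step sizes need converge.*

*Proof.* Put $M=M_0$, $e=w_n-x^\dagger$ and $v=z_n-x^\dagger$. By (1.3) and (3.2), $\eta_n\|Mv\|^2\le\langle Mv,v\rangle$. Therefore
$$\|(I-\eta_nM)v\|^2\le\langle(I-\eta_nM)v,v\rangle=\langle(I-\eta_nM)p_n(\eta_nM)^2e,e\rangle.$$
For $t\ge0$ we have $(1-t)p_n(t)^2\le\max\{1-t,0\}$. Choose $c>0$ with $c\le\inf\eta_n$ and $c\|M\|\le1$. The spectral theorem bounds the right side by $\|e\|^2-c[e]^2$. By convexity,
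$$\|q_n(\eta_nM)e\|^2\le\|e\|^2-ac[e]^2.$$
By (2.3), the same inequality holds for $e_n=x_n-x^\dagger$ with an error $o(1)(b_n+\delta_n)$. Lemma 3.7 uses only (3.8), and for $0<\omega<ac$ it gives
$$a_{n+1}\le(1-\delta_n)a_n+2\omega\delta_n$$
for large $n$. Hence $\limsup a_n\le2\omega$, and so $a_n\to0$. □

Finally, neither the affinity of $T_2$ nor the condition $S=I$ can be dropped from Theorem 3.9, however strong the damping.

**Proposition 3.14.** *Let $\rho>0$ and the constant parameters $\alpha,\beta,\gamma\in(0,1)$ be arbitrary. Let $\eta_1=1$ and let (D3) hold. In each of the following settings there is a problem with $T_1=I$ and $0\in\Omega$ on which Algorithm 3.2 has an unbounded run with $\eta_n=1<\rho\Lambda(z_n)$.*

(i) *$H_1=\mathbb R^2$, $S=I$, and $T_2$ is the projection onto the nonpositive orthant of $\mathbb R^3$.*

(ii) *$H_1=H_2=\mathbb R^3$, $K_2=\{0\}$, $\lambda_n=3/4$, and $S$ is linear with $\|S\|<1$.*

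*Proof.* Write $\mathcal J$ for $\mathcal J_n$ with $\eta_n=1$. It is positively homogeneous in both settings. It suffices to find $w\ne0$, $y$ and $z$ with $\rho\Lambda(z)>1$ and
$$\mathcal Jw=w+\frac{y-w}\alpha,\qquad\mathcal Jy=w+\frac{z-w}\beta,\qquad\mathcal Jz=(1+\beta)w. \tag{3.13}$$
Indeed, if $w_n$ is a positive multiple of $w$, then $z_n$ is the same multiple of $z$, and $x_{n+1}=(1+\beta\gamma-\delta_n)w_n$. Take $x_0=x_1$ far enough out on the ray through $w$. As in Theorem 3.10, the iterates stay on this ray and tend to infinity.

(i) If $A$ has rows $c_1,c_2,c_3$, then $\mathcal Jx=x-\sum_i\langle c_i,x\rangle_+c_i$. For small $\epsilon>0$ put
$$c_1=\big(0,-\sqrt{2/(\alpha\epsilon)}\big),\qquad c_3=\sqrt\epsilon\,(1,1),\qquad w=(1-\epsilon,-\epsilon),\qquad z=(1+\beta,0).$$
With $\varphi(x)=\langle c_3,x\rangle_+c_3$, define
$$y=w+(0,2)-\alpha\varphi(w),\qquad g=y-\varphi(y)-w-(z-w)/\beta.$$
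As $\epsilon\to0$, we have $y\to(1,2)$ and $g\to(-1,2)$. So for small $\epsilon$, $\langle g,y\rangle$ is positive, while $\langle g,w\rangle$ and $\langle g,z\rangle$ are negative. Put $c_2=g/\sqrt{\langle g,y\rangle}$.

The rows that contribute to $\mathcal J$ are $c_1,c_3$ at $w$, then $c_2,c_3$ at $y$, and only $c_3$ at $z$. Substitution gives (3.13). Also $\Lambda(z)=1/(2\epsilon)$, which exceeds $1/\rho$ for small $\epsilon$.

(ii) Let $z=(1,0,0)$, $w=(0,\epsilon,0)$ and $y=(0,0,\epsilon)$, and let $J$ be the linear map determined by (3.13). For $\ell>1$ put
$$A=\operatorname{diag}(\sqrt\epsilon,\sqrt\ell,\sqrt\ell),\qquad V=J(I-A^*A)^{-1}.$$
As $\ell\to\infty$, $\|V\|\to(1+\beta)\epsilon/(1-\epsilon)$. Choose $\epsilon<\rho$ small, and then $\ell$ large, so that $\|V\|<\frac12$.

Then $S=(4V-I)/3$ has norm less than $1$, so it is $0$-demimetric. Since $\frac14I+\frac34S=V$, we have $\mathcal J=J$. Finally, $\Lambda(z)=1/\epsilon>1/\rho$. □

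**Remark 3.15.** For $\rho=1$, the runs in Theorem 3.10 and Proposition 3.14 satisfy (1.3) with $\eta=1$. They use the largest solution of that implicit equation, for which [4] prescribes no selection. Choosing $\delta_n<(1-\gamma)/2$ and $\theta_n$ bounded, we obtain counterexamples to Lemma 3.8 and Theorem 3.11 of [4] as stated. The proof there relies on nonexpansiveness of $I-\eta_nA^*(I-T_2)A$ (see [4, Remark 3.7(2)]), which a measurement at one point does not ensure.

**Remark 3.16.** We do not decide the borderline case $\rho\sigma=1$. For nonsymmetric $Q$, we also do not determine when runs of (1.3) with nonconvergent step sizes converge.
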